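# When Does the Width of Local Strong Convexity Stop Mattering? Sample Average Approximation for Feature-Based Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the expected newsvendor cost is $\alpha$-strongly convex within distance $\beta$ of the optimal order, Sample Average Approximation (SAA) has regret of order $\ln T/\alpha+1/(\alpha\beta)$ (Lyu, Yuan, Zhou and Zhou 2024). The width $\beta$ therefore has only a transient effect. We ask whether this remains true when orders depend on features with an arbitrary distribution.

For linear rules in dimension $d$ it does, although the worst-case loss in each single late period $t$ is of order $d/(\alpha\beta t)$. We determine the minimax regret for every growth profile of the cost and show that SAA attains it. Under local strong convexity, the regret is $O(d\ln T/\alpha+d/(\alpha\beta))$. For nonlinear classes of finite local dimension, the coefficient of $\ln T$ is of order $1/\alpha+\chi/(\alpha\beta)$, where $\chi$ measures the noncompactness of the class in the supremum norm. Thus $\beta$ is transient exactly when the class is totally bounded. This already fails for a one-parameter proportional rule with a capacity cap.

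## 1. Introduction

In the newsvendor problem, a manager chooses a stock level before seeing demand and pays for both leftovers and shortages. The choice usually depends on side information. A grocer looks at the weather and the promotion calendar, and a hospital looks at scheduled admissions. When the demand distribution is unknown, SAA fits an ordering rule to past features and demands. With linear costs and linear rules, this is quantile regression (Ban and Rudin 2019).

Without features, the regret of SAA is well understood. Lin et al. (2022) assumed that the demand density is at least $\alpha$ within distance $\beta$ of the optimal order and proved the bound $O(\ln T/(\alpha\beta))$. Lyu et al. (2024) recast the assumption as local strong convexity and obtained the tight rate $\ln T/\alpha+1/(\alpha\beta)$. Their explanation is that SAA enters the strongly convex neighborhood after about $(\alpha\beta)^{-2}$ periods, and from then on the width of the neighborhood is irrelevant.

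With features there is no such time. For every $t$, some feature value may be rare enough that the order placed there is still far from optimal in period $t$. One can exclude rare features by assumption, but holidays and unusual promotions are common reasons for using features in the first place. This leads to our question:

> For which classes of ordering rules is the effect of $\beta$ transient, whatever the feature distribution?

### 1.1 Our Contributions

**Table 1.** Regret under $(\alpha,\beta)$-local conditions, for large $T$ and up to constants.

| | Ordering rules | Lower bound | Upper bound for SAA |
|---|---|---|---|
| Lin et al. (2022) | Constant | $\frac1{\alpha\beta}$ | $\frac{\ln T}{\alpha\beta}$ |
| Lyu et al. (2024) | Constant | $\frac{\ln T}\alpha+\frac1{\alpha\beta}$ | Matching |
| **This paper** | Linear, dimension $d$ | $\frac d\alpha\ln\frac{T\alpha^2\beta^2}d+\frac d{\alpha\beta}$ | Matching |
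| **This paper** | Fixed local dimension | $\big(\frac1\alpha+\frac\chi{\alpha\beta}\big)\ln T$ | Matching |

**Contribution I: linear rules.** Suppose the slope of the expected cost at distance $u$ from the optimum is at least $\gamma(u)$. We prove that the minimax regret has order
$$\int_0^1\min\Big\{\frac d{\gamma(u)},\sqrt{dT}\Big\}\,du,$$
and that SAA attains it (Theorems 1 and 3). Up to a constant, no feature distribution is harder than $d$ unrelated products. The case $d=1$ gives, for scalar decisions, the joint dependence on $(\alpha,\beta,\zeta)$ and $T$ that Lyu et al. left open.

**Contribution II: a characterization.** Among classes of finite local dimension, $\beta$ is transient if and only if the class is totally bounded in the supremum norm (Theorems 2 and 4). In both cases SAA has the optimal long-run rate, up to a factor depending on the dimension.

**Contribution III: arbitrary features and censored demand.** A policy that knows $\alpha$ and $\beta$ attains the additive bound for linear rules even when features are adversarial and only sales are observed (Theorem 5).

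### 1.2 Related Works

**SAA without features.** The closest work is Lyu et al. (2024). Besbes and Mouchtaki (2023) and Chen and Ma (2024) analyze the linear-cost problem by integrating over order levels. Chen and Ma obtain the optimal exponent of $t$ under polynomial growth. These analyses rest on a single empirical gradient or order statistic, whereas a feature-based rule couples the orders at different features.

**Feature-based ordering and quantile regression.** Steinwart and Christmann (2011) derive variance bounds from local density conditions. Such bounds lead to a loss of order $d/(\alpha\beta t)$ per period, and hence to regret $d\ln T/(\alpha\beta)$. Sharper results use further assumptions on the features (Belloni and Chernozhukov 2011, Chinot et al. 2020, Yuan and Wang 2026). Theorem 3(c) shows that, without such assumptions, summing worst-case single-period bounds cannot separate $\beta$ from $\ln T$. The Huber-type distance in Section 3.3 also appears in Madrid Padilla and Chatterjee (2022).

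**Techniques.** We use offset processes as in Liang et al. (2015). Lemma 1 is a quantitative form of complete convergence (Hsu and Robbins 1947). Theorem 4 compares mistakes with information, following Haussler et al. (1994), and uses a real-valued version of the Ramsey argument of Li et al. (2022). Theorem 5 adapts the multiscale potentials that Liu et al. (2021) developed for contextual search. See Sakaue (2026) for recent bounds on the noisy version of that problem.

### 1.3 Organization

Section 2 states the model. Sections 3 and 4 give the upper and lower bounds, Section 5 gives the extension, and Section 6 concludes. Standard tools and the proofs of the lemmas are in the E-Companion.

## 2. Problem Formulations

We choose units so that orders lie in $[0,1]$ and the bounded cost $c(x,D)$ is convex and 1-Lipschitz in $x$. The feature–demand pairs $O_i=(Z_i,D_i)$ are i.i.d. The feature has distribution $P$, and we write $Pg=\mathbb E g(Z)$. Let $C_z(x)=\mathbb E[c(x,D)\mid Z=z]$.

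A *rule* is a measurable map from features to $[0,1]$. The manager knows a class $\mathcal F$ of rules. We assume it contains a rule $f^*$ such that $f^*(z)$ minimizes $C_z$ for almost every $z$. Define
$$e_z(x)=C_z(x)-C_z(f^*(z)),\qquad \mathcal E(f)=\mathbb E\,e_Z(f(Z)).$$
In period $t$, a policy $\pi$ uses $O_1,\dots,O_t$ to choose a rule $f_t$, which is applied to the next feature. The choice may be randomized and may lie outside $\mathcal F$. The regret is
$$R^\pi(T)=\sum_{t=1}^T\mathbb E\,\mathcal E(f_t).$$

SAA chooses any minimizer $\hat f_t$ of $\sum_{i\le t}c(f(Z_i),D_i)$ over $\mathcal F$. We assume that one exists and is chosen measurably. To make suprema measurable, we also assume that every subset of $\mathcal F$ has a countable subset that is dense under pointwise sequential limits.

Throughout, $\Delta=\alpha\beta$ and $\ell_f(O)=c(f(Z),D)-c(f^*(Z),D)$. The letter $K$ denotes absolute constants that may change from line to line.

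### 2.1 Classes of Rules and Representative Examples

The class $\mathcal F$ is *linear of dimension $d$* if the differences of its members lie in a $d$-dimensional space $V$ of bounded functions. For nonlinear classes we use the usual local packing notion of dimension.

**Definition 1 (Local dimension).** The class $\mathcal F$ has local dimension at most $v\ge1$ if the following holds for every finitely supported distribution $Q$, every $f\in\mathcal F$ and all $0<s\le r$. In $L_2(Q)$, a subset of $\mathcal F$ within distance $r$ of $f$, with pairwise distances at least $s$, has at most $(3r/s)^v$ members.

**Definition 2 (Noncompactness).** Let $N(u)$ be the smallest size of a subset of $\mathcal F$ that approximates every member within $u$ in the supremum norm. Put $\chi=\inf\{u>0:N(u)<\infty\}$.

Thus $\chi=0$ if and only if $\mathcal F$ is totally bounded. Two examples are central.

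- **Linear rules.** Volume comparison gives $v\le d$ and $N(u)\le(3/u)^d$ for $u\le1$. Hence $\chi=0$.
- **Capped proportional rules.** Let $f_w(z)=\min\{wz,1\}$, with $z\in[0,1]$ and $w\ge0$. These rules are pointwise ordered, so squared distances are superadditive along the order. A set as in Definition 1 therefore has at most $1+4r^2/s^2$ members, and $v\le2$. For $M>1$, the rules with $w=M,M^2,\dots$ are at least $1-1/M$ apart in the supremum norm. Hence $\chi\ge1/2$.

### 2.2 Local Convexity Conditions

**Definition 3 (Local strong convexity).** Let $\alpha>0$ and $0<\beta\le1$. An instance is $(\alpha,\beta)$-locally strongly convex if, for almost every $z$, the function $C_z$ is $\alpha$-strongly convex on $[0,1]\cap[f^*(z)-\beta,f^*(z)+\beta]$.

**Definition 4 (Growth profile).** Let $\gamma:[0,1]\to[0,\infty)$ be nondecreasing. An instance has profile $\gamma$ if $|C_z'(x)|\ge\gamma(|x-f^*(z)|)$ for almost every $z$ and $x$. We write
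$$J_\gamma(d,T)=\int_0^1\min\Big\{\frac d{\gamma(u)},\sqrt{dT}\Big\}\,du,$$
where a fraction with denominator zero is read as $+\infty$.

Definition 3 implies the profile $\gamma(u)=\alpha\min\{u,\beta\}$.

## 3. Upper Bounds for the SAA Method

For a linear class, let $\phi=(\phi_j)$ be an $L_2(P)$-orthonormal basis of $V$ modulo null functions. The *leverage* of a feature is $\lambda(z)=\|\phi(z)\|^2$. It satisfies $P\lambda\le d$.

**Theorem 1.** *If $\mathcal F$ is linear of dimension $d$, then on every instance*
$$R^{\rm SAA}(T)\le\mathbb E\int_0^1\min\Big\{\frac{64\lambda(Z)}{|C_Z'(x)|},\,8\sqrt{\lambda(Z)T}\Big\}\,dx.$$
*In particular, $R^{\rm SAA}(T)\le128\,J_\gamma(d,T)$ on every instance with profile $\gamma$.*

**Remark 1 (Local strong convexity).** For $\gamma(u)=\alpha\min\{u,\beta\}$ and $T\ge d/\Delta^2$, integration gives
$$J_\gamma(d,T)=\frac d{\alpha\beta}+\frac d{2\alpha}\ln\frac{T\alpha^2\beta^2}d.\tag{1}$$
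For smaller $T$, the integral equals $\sqrt{dT}$.

**Remark 2 (Local gradient growth).** The $(\alpha,\beta,\zeta)$ condition of Lyu et al. corresponds to $\gamma(u)=(\alpha\min\{u,\beta\})^{\zeta+1}$. For $\zeta>0$ and $T\ge d/\Delta^{2\zeta+2}$,
$$J_\gamma(d,T)=\frac d{\Delta^{\zeta+1}}+\frac{(\zeta+1)d}{\zeta\alpha}\Big[(T/d)^{\zeta/(2\zeta+2)}-\Delta^{-\zeta}\Big].$$

The next theorem covers nonlinear classes.

**Theorem 2.** *Let $\mathcal F$ have local dimension at most $v$, and let $\alpha\le1$. On every $(\alpha,\beta)$-locally strongly convex instance and for every $u>\chi$,*
$$R^{\rm SAA}(T)\le Kv\Big[\frac{\max\{u,\beta\}}{\alpha\beta}\ln(eT)+\frac{N(u)}{\alpha\beta}\Big].$$

If $\chi=0$, we may take $u=\beta$. The coefficient of $\ln T$ is then $Kv/\alpha$.

### 3.1 Main Idea of the Regret Analysis

Neither proof waits for the whole rule to enter the strongly convex neighborhood.

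For a linear class, we represent the sampling noise as a perturbation of the slope at each feature. In period $t$, the perturbation at $z$ has variance of order $\lambda(z)/t$. We then let the order at each feature respond separately, which can only increase the bound. Feature $z$ now behaves like a scalar problem whose clock runs $\lambda(z)$ times slower. We sum over time first and average over features last, so only $P\lambda$ enters.

For a nonlinear class, we cut $\mathcal F$ into cells of small diameter. A cell can cause large errors only at cost levels close to that of its own best rule. Each cell is therefore charged only once.

### 3.2 Proof of Theorem 1

**Lemma 1.** *Let $\bar X_t$ be the average of $t$ i.i.d. symmetric random variables with variance $\lambda$. For $a\ge0$,*
$$\sum_{t=1}^T\mathbb E(|\bar X_t|-a)^+\le\min\{4\lambda/a,\,2\sqrt{\lambda T}\}.$$

*Proof of Theorem 1.* Since $\sum_{i\le t}\ell_{\hat f_t}(O_i)\le0$,
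$$\mathcal E(\hat f_t)\le\sup_{f\in\mathcal F}\Big[\frac2t\sum_{i\le t}\big(\mathcal E(f)-\ell_f(O_i)\big)-\mathcal E(f)\Big].$$
Let $\varepsilon_i$ be independent uniform signs. Symmetrization and contraction (Section EC.1) give
$$\mathbb E\,\mathcal E(\hat f_t)\le\mathbb E\sup_{f\in\mathcal F}\Big[\frac4t\sum_{i\le t}\varepsilon_i(f-f^*)(Z_i)-\mathcal E(f)\Big].\tag{2}$$

Define
$$Y_t(z)=\frac4t\sum_{i\le t}\varepsilon_i\langle\phi(Z_i),\phi(z)\rangle.$$
Because $V$ is finite-dimensional, almost surely $w(Z_i)=\langle\phi(Z_i),P(\phi w)\rangle$ for all $w\in V$ simultaneously. The bracket in (2) therefore equals
$$\int\big[Y_t(z)\big(f(z)-f^*(z)\big)-e_z(f(z))\big]\,P(dz).$$
The quantity $e_z(f(z))$ is the integral of $|C_z'|$ over the interval between $f^*(z)$ and $f(z)$. Hence
$$\mathbb E\,\mathcal E(\hat f_t)\le\int\!\!\int_0^1\mathbb E\big(|Y_t(z)|-|C_z'(x)|\big)^+\,dx\,P(dz).\tag{3}$$

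For fixed $z$, the variable $Y_t(z)$ is an average of i.i.d. symmetric variables with variance $16\lambda(z)$. Summing (3) over $t$ and applying Lemma 1 proves the first claim.

Under profile $\gamma$, split the integral over $x$ at $f^*(z)$. This bounds the regret by $128\,\mathbb E J_\gamma(\lambda(Z),T)$. The function $J_\gamma(\cdot,T)$ is concave and nondecreasing, so Jensen's inequality proves the second claim. ∎

Under Definition 3 we have $|C_z'(x)|\ge\Delta|x-f^*(z)|$. Thus (3) also gives
$$\mathbb E\,\mathcal E(\hat f_t)\le\frac{\mathbb E\,PY_t^2}{\Delta}\le\frac{16d}{\alpha\beta t}.\tag{4}$$

### 3.3 Proof of Theorem 2

We first bound the total time that SAA spends at one level of excess cost.

**Lemma 2.** *Let $\mathcal F$ have local dimension at most $v$. For $r>0$, put $\sigma^2=\sup\{P(f-f^*)^2:f\in\mathcal F,\ \mathcal E(f)\le r\}$. Then*
$$\sum_{t\ge1}\mathbb P\big[r/4<\mathcal E(\hat f_t)\le r\big]\le Kv\Big(\frac{\sigma^2}{r^2}+\frac1r\Big).$$

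*Proof of Theorem 2.* For each integer $k$, let
$$\mathcal F_k=\{f\in\mathcal F:\mathcal E(f)\le\Delta4^{-k}\},\qquad\sigma_k^2=\sup_{f\in\mathcal F_k}P(f-f^*)^2.$$
By Lemma 2, the periods with $\hat f_t\in\mathcal F_k\setminus\mathcal F_{k+1}$ contribute at most $Kv(4^k\sigma_k^2/\Delta+1)$ to the regret.

Since $\mathcal E\le1$, at most $2+\log_4(1/\Delta)$ of these sets with $k\le0$ are nonempty. Since $\sigma_k\le1$, together they contribute at most $Kv/\Delta$. Set $m=\lceil\log_4(eT)\rceil$. The periods with $\hat f_t\in\mathcal F_{m+1}$ contribute at most 1. Therefore
$$R^{\rm SAA}(T)\le Kv\Big[\frac1\Delta+m+\frac1\Delta\sum_{k=1}^m4^k\sigma_k^2\Big].\tag{5}$$

To bound the sum, let $h(y)=\int_0^{|y|}\min\{s/\beta,1\}\,ds$. Definition 3 gives $\mathcal E(f)\ge\Delta\,Ph(f-f^*)$. We also have
$$y^2\le2\max\{|y|,\beta\}h(y),\qquad h(y-y')\le2h(y)+2h(y').\tag{6}$$
The second inequality follows from convexity and $h(2y)\le4h(y)$.

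Partition $\mathcal F$ into $N(u)$ cells of supremum-norm diameter at most $2u$. For each cell $j$ that meets $\mathcal F_1$, let $k_j$ be the largest $k\le m$ for which it meets $\mathcal F_k$. Choose $f_j$ in that intersection.

If $1\le k\le m$ and $f\in\mathcal F_k$ lies in cell $j$, then $k_j\ge k$. So both $f$ and $f_j$ belong to $\mathcal F_k$, and (6) yields
$$P(f-f_j)^2\le16\max\{u,\beta\}4^{-k},\qquad P(f_j-f^*)^2\le2\cdot4^{-k_j}.$$
Consequently,
$$4^k\sigma_k^2\le32\max\{u,\beta\}+4\sum_{j:\,k_j\ge k}4^{k-k_j}.$$
The sum over $1\le k\le m$ is at most $32m\max\{u,\beta\}+6N(u)$. Substitute this into (5). The remaining term $m$ is at most $m\beta/\Delta$ because $\alpha\le1$. ∎

## 4. Lower Bounds

Our lower bounds use only the linear cost
$$c(x,D)=(1-\rho)(x-D)^++\rho(D-x)^+,\qquad0<\rho<1.$$
Put $\kappa=\min\{\rho,1-\rho\}$, and let $K_\rho$ denote positive constants that depend only on $\rho$. Let $R^*(T)$ be the minimax regret over instances with this cost that satisfy the stated condition. Demand distributions may have atoms. All the bounds hold even if the policy is told $P$.

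**Theorem 3.** *Let features lie in $\{z\in\mathbb R_+^d:\sum_jz_j\le1\}$, and let $\mathcal F=\{z\mapsto\langle w,z\rangle:w\in[0,1]^d\}$.*

*(a) Under any profile with $\gamma(1)\le\kappa/20$, we have $R^*(T)\ge K_\rho J_\gamma(d,T)$ for $T\ge d$.*

*(b) Under Definition 3 with $\Delta\le\kappa/20$, the regret $R^*(T)$ is at least $K_\rho$ times (1) for $T\ge d/\Delta^2$.*

*(c) Under the same condition as in (b), for every policy and every $t\ge d/\Delta^2$, some instance has $\mathbb E\,\mathcal E(f_t)\ge K_\rho d/(\alpha\beta t)$.*

Part (c) matches (4). Thus $\beta$ never disappears from the single-period problem. It disappears from the long-run regret because no one instance is that hard at many time scales.

**Theorem 4.** *Let $\mathcal F$ be any class, and assume Definition 3 with $\Delta\le\kappa/20$.*

*(a) If $\chi>0$, there is $\tau>0$, depending only on $\mathcal F$, such that*
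$$\liminf_{T\to\infty}\frac{R^*(T)}{\ln T}\ge\frac{\kappa\tau}{128\alpha\beta}.$$
*If $\mathcal F$ has local dimension at most $v$, one can take $\tau\ge6^{-v/2}\chi/24$.*

*(b) If $\{f(z_0):f\in\mathcal F\}$ contains a nondegenerate interval for some $z_0$, the same lower limit is at least $\kappa/(256\alpha)$.*

Call $\beta$ *transient* for $\mathcal F$ if $\limsup_TR^*(T)/\ln T$ stays bounded as $\beta\downarrow0$ with $\alpha$ fixed. Combining Theorem 4 with Theorem 2 as $u\downarrow\chi$ answers our question.

**Corollary 1.** *Let $\mathcal F$ have local dimension at most $v$, and let $\alpha\le1$. Then $\beta$ is transient if and only if $\mathcal F$ is totally bounded. Under the hypotheses of Theorem 4(b), both $R^*(T)$ and the worst-case regret of SAA are*
$$\Theta\Big(\Big(\frac1\alpha+\frac\chi{\alpha\beta}\Big)\ln T\Big)\qquad\text{as }T\to\infty,$$
*with constants depending only on $v$ and $\rho$.*

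For capped proportional rules, the multiplicative rate $\ln T/(\alpha\beta)$ is therefore optimal. This is a minimax statement, and the hard instance depends on $T$.

### 4.1 Main Idea and Hard Instances

The shape of a demand distribution near its optimum can reveal where the optimum is. We prevent this by fixing the distribution on $(0,1)$ and moving mass only between the endpoints.

Let $G$ be nondecreasing and right-continuous on $[0,1]$, and let $\theta$ satisfy $\sup|G-\theta|\le\kappa/2$. Define $Q_\theta$ to have CDF $\rho+G(x)-\theta$ on $[0,1)$, no mass below 0, and its remaining mass at 1. The expected cost under $Q_\theta$ has slope $G-\theta$. Denote its excess cost by $e_\theta$. For $\theta<\theta'$, put
$$\Lambda(\theta,\theta')=\int_0^1\big(\min\{G(x)-\theta,\ \theta'-G(x)\}\big)^+dx.$$

**Lemma 3.** *We have $e_\theta+e_{\theta'}\ge\Lambda(\theta,\theta')$ and $|e_\theta-e_{\theta'}|\le\theta'-\theta$. Both Kullback–Leibler divergences between $Q_\theta$ and $Q_{\theta'}$ are at most $4(\theta'-\theta)^2/\kappa$.*

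*Suppose two instances differ only in using $Q_\theta$ or $Q_{\theta'}$ at one feature $z$ of probability $p$. If $tp(\theta'-\theta)^2\le\kappa/8$, then for every policy the average of $\mathbb E\,e_z(f_t(z))$ over the two instances is at least $\Lambda(\theta,\theta')/4$.*

**The two-window instance.** Given $0\le a<a'\le1$, let $U$ be the set of points within $2\beta$ of $\{a,a'\}$. Put $G(x)=\alpha\,\mathrm{Leb}(U\cap[0,x])$, so that $0\le G\le8\Delta\le\kappa/2$. If $x$ is within $\beta$ of $\{a,a'\}$, then $Q_{G(x)}$ has optimal order $x$ and satisfies Definition 3. Moreover,
$$\delta:=G(a')-G(a)=\alpha\min\{a'-a,4\beta\},\qquad\Lambda(G(a),G(a'))\ge\frac{(a'-a)\delta}4.\tag{7}$$
Indeed, on the left half of $[a,a']$ the integrand is concave and rises from 0 to $\delta/2$. The right half is symmetric.

### 4.2 Proof of Theorem 3

In (a) and (b), the feature is uniform on the $d$ unit vectors. We draw the demand laws at these vectors independently from a prior. Every resulting vector of optimal orders is realized by a rule in $\mathcal F$. We apply Lemma 3 at each feature, conditionally on the laws at the others, to bound the regret averaged over the prior.

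**Part (a).** Define
$$y_k=8^{-k}\kappa/20,\qquad\omega(y)=\mathrm{Leb}\{u:\gamma(u)\le y\},\qquad\omega_k=\omega(y_k).$$
Then $\omega_0=1$. Let $m$ be the largest integer with $64^md\le T$, and set
$$S=\{0\le k<m:\omega_{k+1}\le\omega_k/4\}\cup\{m\}.$$
The integrand of $J_\gamma$ is at most $d/y_{k+1}$ where $y_{k+1}<\gamma\le y_k$, and at most $8^{m+1}d$ everywhere. Also, $8^k\omega_k$ at least doubles from $k$ to $k+1$ whenever $k<m$ is outside $S$. Hence
$$J_\gamma(d,T)\le\frac{8d}{y_0}\sum_{k=0}^m8^k\omega_k\le\frac{16d}{y_0}\sum_{k\in S}8^k\omega_k.\tag{8}$$

*Construction.* For $\xi\in\{-1,1\}^S$ and $k\in S$, let
$$\theta(\xi)=\sum_{j\in S}2\xi_jy_j,\qquad n_k(\xi)=\sum_{j\in S,\,j<k}2\xi_jy_j.$$
The points $n_k(\xi)$ form a binary tree whose levels are indexed by $S$. Give each node of level $k$ mass $\omega_k/2$. A node of level $k$ and all its descendants then have total mass at most $\sum_{i\ge0}2^i4^{-i}\omega_k/2=\omega_k$.

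In particular, the whole tree has mass at most 1. Put the remaining mass at $\kappa/4$, call the resulting distribution $\nu$, and let $G$ be its right-continuous quantile function. All nodes and all $\theta(\xi)$ have absolute value at most $16y_0/7<\kappa/8$. So each $Q_{\theta(\xi)}$ is well defined.

*Verification of the profile.* Fix $\theta=\theta(\xi)$. We claim that
$$\nu([\theta-y,\theta+y])\le\omega(y)\qquad\text{for all }y\ge0.\tag{9}$$
This is trivial for $y\ge y_0$, so let $y<y_0$. The interval then excludes $\kappa/4$. For $j\in S$,
$$|n_j(\xi)-\theta|\ge2y_j-2y_j/7>y_j.\tag{10}$$
The descendants of $n_j(\xi)$ on the branch $-\xi_j$ are farther still from $\theta$. The interval can therefore meet only the subtree rooted at $n_k(\xi)$, where $k$ is the first index in $S$ with $y_k\le y$. That subtree has mass at most $\omega_k\le\omega(y)$. If there is no such index, the interval has mass zero. This proves (9).

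Now let $x^*$ be optimal under $Q_\theta$, take $x\ne x^*$, and put $y=|G(x)-\theta|$. Between $x^*$ and $x$ we have $|G-\theta|\le y$, so (9) gives $|x-x^*|\le\omega(y)$. Thus $\gamma(u)\le y$ for all $u<|x-x^*|$. Since $\gamma$ has at most countably many discontinuities, the instance has profile $\gamma$.

*Regret.* Draw $\xi$ uniformly. Flipping $\xi_k$ changes $\theta$ by $4y_k$ and moves it across $n_k(\xi)$. By (10), the pair has $\Lambda\ge y_k\omega_k/2$. Lemma 3 applies for $t\le64^kd$, because $16y_0^2\le\kappa/8$.

Each period with $64^kd/2<t\le64^kd$ therefore has average regret at least $y_k\omega_k/8$. These ranges of periods are disjoint. By (8),
$$R^*(T)\ge\frac{dy_0}{16}\sum_{k\in S}8^k\omega_k\ge\frac{y_0^2}{256}J_\gamma(d,T).$$

**Part (b).** Use the two-window instance with $a=0$ and $a'=1$, so that $\Delta\le\delta\le4\Delta$.

First draw each optimal order uniformly from $\{0,1\}$. By Lemma 3 and (7), each period $t\le\kappa d/(8\delta^2)$ has average regret at least $\delta/16$. This threshold lies between 1 and $T$, so
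$$R^*(T)\ge\frac{\kappa d}{1024\Delta}.\tag{11}$$

Next draw each optimal order uniformly from $[0,\beta]$, so that $\theta$ is uniform on $[0,\Delta]$. For $t\ge d/\Delta^2$, let $s=\sqrt{\kappa d/(8t)}\le\Delta/4$. Pair $\theta$ with $\theta+s$ for $\theta\in[0,\Delta-s]$. Each pair has $\Lambda=s^2/(4\alpha)$. Integrating Lemma 3 over the pairs shows that period $t$ has average regret at least
$$\frac{\Delta-s}{\Delta}\cdot\frac\Lambda4\ge\frac{\kappa d}{256\alpha t}.\tag{12}$$
Hence $R^*(T)\ge\frac{\kappa d}{256\alpha}\big(\ln(T\Delta^2/d)-1\big)$. Together with (11) and $d/\alpha\le d/\Delta$, this proves (b).

**Part (c).** Use the first prior from (b). Give each unit vector probability $p=\kappa/(8t\delta^2)\le1/d$. Give the remaining probability to $z=0$, with demand law $Q_{G(0)}$. By Lemma 3, period $t$ has average regret at least $dp\delta/16\ge\kappa d/(512\Delta t)$. ∎

### 4.3 Proof of Theorem 4

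The next lemma finds a two-valued structure in any class that is not totally bounded.

**Lemma 4.** *If $\chi>0$, there are $a<a'$ in $[0,1]$ with the following property. For each $n\ge2$ there is a matrix $B\in\{a,a'\}^{n\times n}$, with distinct rows and distinct columns, such that for every $\eta>0$ some rules $f_1,\dots,f_n\in\mathcal F$ and features $z_1,\dots,z_n$ satisfy $|f_l(z_i)-B_{li}|\le\eta$ for all $l,i$.*

*If $\mathcal F$ has local dimension at most $v$, one can take $a'-a\ge6^{-v/2}\chi/24$.*

*Proof of Theorem 4.* For (a), let $\tau=a'-a$ and $n=\lfloor\sqrt T\rfloor$, and take $\eta<\min\{\beta,\tau/2\}$. Use the two-window instance for $a,a'$. Make the feature uniform on the distinct points $z_1,\dots,z_n$, and draw $L$ uniformly from $\{1,\dots,n\}$. Give feature $z_i$ the demand law $Q_{G(f_L(z_i))}$. This instance satisfies Definition 3 with $f^*=f_L$.

Replacing $f_L(z_i)$ by $B_{Li}$ changes each demand law by at most $\alpha\eta$ in total variation. By Lemma 3, it changes each excess cost by at most $\alpha\eta$. The regret of any policy thus changes by at most $T(T+1)\alpha\eta$. Since $\eta$ is arbitrary, it suffices to analyze this rounded model.

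Given $O_1,\dots,O_t$ and $Z_{t+1}=z_i$, let $q_t$ be the posterior probability of the less likely value of $B_{Li}$. By Lemma 3 and (7), period $t$ has average regret at least $(\tau\delta/4)\,\mathbb Eq_t$.

Mutual information is at most the average divergence from any reference law. Taking the more likely demand law as the reference gives
$$I(L;O_{t+1}\mid O_1,\dots,O_t)\le\frac{4\delta^2}\kappa\,\mathbb Eq_t.$$
Similarly, $I(L;O_1)\le4\delta^2/\kappa\le1$. The chain rule and $\delta\le4\Delta$ now give
$$R^*(T)\ge\frac{\kappa\tau}{64\Delta}\big[I(L;O_1,\dots,O_{T+1})-1\big].$$

The two demand laws differ by $\delta$ in their probability of zero demand. Estimate each $B_{Li}$ from the frequency of zero demand at $z_i$. The Chernoff and Hoeffding bounds show that the whole row, and hence $L$, is recovered except with probability at most
$$ne^{-T/(8n)}+2ne^{-\delta^2T/(4n)},$$
which tends to zero. By Fano's inequality, the mutual information is at least $(1-o(1))\ln n=(1/2-o(1))\ln T$. This proves (a).

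For (b), let $P$ be the point mass at $z_0$. Choose $[a,a']\subset\{f(z_0):f\in\mathcal F\}$ with $0<a'-a\le\beta$. Use its two-window instance, with the optimal order uniform on $[a,a']$. The argument for (12), with $d=1$ and $\alpha(a'-a)$ in place of $\Delta$, gives average regret at least $\kappa/(256\alpha t)$ for all large $t$. ∎

## 5. Extension: Arbitrary Features and Censored Demand

Now let $z_t$ depend arbitrarily on the past. Given the past and $z_t$, assume that the expected cost is minimized at $f^*(z_t)$ and is $(\alpha,\beta)$-locally strongly convex, with $\Delta\le1$. Regret is the expected sum of the conditional excess costs.

After ordering $x_t$, the policy sees only a subgradient $g_t\in[-1,1]$ of the realized cost at $x_t$. For the linear cost, $g_t=\mathbb I[D_t<x_t]-\rho$ is determined by sales.

**Theorem 5.** *Suppose $\chi=0$. Let $\mathcal N_0$ be a finite set of rules containing a fixed $f_0$ with $\sum_{t\le T}\mathbb E|f_0(z_t)-f^*(z_t)|\le1$. A policy that knows $\alpha$, $\beta$ and $\mathcal N_0$ has regret at most*
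$$32+\frac{64\ln|\mathcal N_0|}\alpha+\frac{128}{\alpha\beta}\int_{\beta/2}^1\ln N(u)\,du.$$

The policy uses the product update of Cesa-Bianchi et al. (2007) at every scale. It balances the scales by choosing a root, as in defensive forecasting (Vovk et al. 2005). It is not computationally efficient.

*Proof.* Put $\eta=\Delta/4$ and $u_0=\beta$. Let $\psi_0(y)$ be $y/\beta$ clipped to $[-1,1]$. For each $l\ge1$ with $u_l:=2^{l-1}\beta\le1$, let $\mathcal N_l$ be a smallest $u_l$-net of $\mathcal F$. Let $\psi_l$ be odd, zero on $[0,2u_l]$, one on $[3u_l,\infty)$, and linear in between.

Give each $f\in\mathcal N_l$, for $l\ge0$, the weight
$$W_{l,t}(f)=\prod_{s\le t}\big(1+\eta g_s\psi_l(x_s-f(z_s))\big).$$
Let $\bar\psi_{l,t}(x)$ be the average of $\psi_l(x-f(z_t))$ under the weights $W_{l,t-1}$. The continuous function $\sum_lu_l\bar\psi_{l,t}$ is nonpositive at 0 and nonnegative at 1. The policy orders its smallest root $x_t$ in $[0,1]$.

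In period $t$, the potential $\sum_lu_l\ln\sum_fW_{l,t}(f)$ increases by at most $\eta g_t\sum_lu_l\bar\psi_{l,t}(x_t)=0$. For $l\ge1$, choose $f_l\in\mathcal N_l$ within $u_l$ of $f^*$. For $l\ge0$, write $\psi_{l,t}=\psi_l(x_t-f_l(z_t))$. Let $\bar g_t$ be the mean of $g_t$ given the past and $z_t$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathbb E\sum_{t\le T}\sum_lu_l(\bar g_t\psi_{l,t}-\eta\psi_{l,t}^2)\le\frac1\eta\sum_lu_l\ln|\mathcal N_l|.\tag{13}$$

Put $w_t=x_t-f^*(z_t)$, and let $r_t$ be the conditional excess cost. Convexity gives $\bar g_tw_t\ge r_t\ge\Delta h(w_t)$, so $|\bar g_t|\ge2\eta|\psi_0(w_t)|$.

If $l\ge1$ and $\psi_{l,t}\ne0$, then $\psi_{l,t}$ has the sign of $w_t$, and $|w_t|\ge\beta$. So the $l$th summand in (13) is at least $\frac12|\bar g_t|u_l\,\mathbb I[|w_t|\ge4u_l]$.

The zeroth summand is 2-Lipschitz in $f_0(z_t)$. It is therefore at least
$$\tfrac12|\bar g_t|\min\{|w_t|,\beta\}-2|f_0(z_t)-f^*(z_t)|.$$
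Finally, $\min\{|w|,\beta\}+\sum_{l\ge1}u_l\mathbb I[|w|\ge4u_l]\ge|w|/8$ for $|w|\le1$. The left side of (13) is thus at least $\frac1{16}\sum_t\mathbb Er_t-2$. The theorem follows from $u_l\ln N(u_l)\le2\int_{u_l/2}^{u_l}\ln N(u)\,du$. ∎

**Remark 3 (Linear rules).** Let $\mathcal N_0$ be a smallest $1/T$-net. The regret is then $O(d\ln(eT)/\alpha+d/(\alpha\beta))$.

**Remark 4 (Finite pseudo-dimension).** Suppose the features are i.i.d. with known law $P$, and $\mathcal F$ has pseudo-dimension $p$. Then $\mathcal F$ has a $1/T$-net in $L_1(P)$ of size at most $e(p+1)(2eT)^p$ (Haussler 1995). If $\chi=0$, Theorem 5 bounds the coefficient of $\ln T$ by $64p/\alpha$. Theorem 4(a) gives the converse. So when $P$ is known, total boundedness characterizes transience for every class of finite pseudo-dimension.

## 6. Conclusion

Features do not change the long-run role of local strong convexity for linear rules, however unevenly they are distributed. For classes of finite local dimension, the same conclusion holds exactly when the class is totally bounded. SAA adapts to both cases without knowing $\alpha$ or $\beta$.

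Two questions remain. First, the constants in Corollary 1 differ by a factor exponential in $v$, and a sharp formula may need a finer invariant than $\chi$. Second, it would be useful to attain the bound of Remark 3 efficiently and without tuning.

# E-Companion

## EC.1 Some Useful Technical Results

Below, $f$ ranges over an index set, $q$ is a deterministic function of $f$, and all functions are bounded.

**Symmetrization.** The usual ghost-sample argument, with $q$ split equally between the two samples, gives
$$\mathbb E\sup_f\Big[\sum_i\big(\mathbb Ea_f(O)-a_f(O_i)\big)+q(f)\Big]\le\mathbb E\sup_f\Big[2\sum_i\varepsilon_ia_f(O_i)+q(f)\Big].$$

**Contraction** (Meir and Zhang 2003). If $|a_i(f)-a_i(f')|\le|b_i(f)-b_i(f')|$ for all $i,f,f'$, then
$$\mathbb E\sup_f\Big[\sum_i\varepsilon_ia_i(f)+q(f)\Big]\le\mathbb E\sup_f\Big[\sum_i\varepsilon_ib_i(f)+q(f)\Big].$$

**Entropy integral** (Dudley 1967, in its sub-Gaussian form). Suppose $A\subset\mathbb R^t$ lies in the Euclidean ball of radius $r$ and has covering numbers $M(s)$. Then $\mathbb E\sup_{a\in A}\langle\varepsilon,a\rangle\le K\int_0^r\sqrt{\ln M(s)}\,ds$.

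**Talagrand's inequality** (Bousquet 2002). Let $S=\sup_f\sum_{i\le t}a_f(O_i)$ for a countable family of centered functions, bounded by 2 and with variances at most $\sigma^2$. For $x>0$, with probability at least $1-e^{-x}$, we have $S\le K(\mathbb ES+\sigma\sqrt{tx}+x)$.

## EC.2 Omitted Proofs in Section 3

*Proof of Lemma 1.* The bound $2\sqrt{\lambda T}$ follows from $\mathbb E|\bar X_t|\le\sqrt{\lambda/t}$. For the other bound, assume $a,\lambda>0$. The same estimate shows that the periods $t\le\lambda/a^2$ contribute at most $2\lambda/a$.

For larger $t$, split each summand according to whether its absolute value exceeds $at$. The truncated parts are centered by symmetry. Applying $(|y|-a)^+\le y^4/(9a^3)$ to their average gives
$$\mathbb E(|\bar X_t|-a)^+\le\mathbb E|X|\mathbb I[|X|>at]+\frac1{9a^3}\Big(\frac{3\lambda^2}{t^2}+\frac{\mathbb EX^4\mathbb I[|X|\le at]}{t^3}\Big).$$
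For every $s>0$, sums over positive integers satisfy $\sum_{t\ge s}t^{-2}\le2/s$ and $\sum_{t\ge s}t^{-3}\le3/(2s^2)$. Summed over $t>\lambda/a^2$, the three terms are therefore at most $\lambda/a$, $2\lambda/(3a)$ and $\lambda/(6a)$. The total is less than $4\lambda/a$. ∎

*Proof of Lemma 2.* All suprema below are over $\{f\in\mathcal F:\mathcal E(f)\le r\}$. Put
$$A_t=\mathbb E\sup_f\sum_{i\le t}\varepsilon_i(f-f^*)(Z_i),\qquad B_t=\sup_f\sum_{i\le t}(f-f^*)(Z_i)^2.$$
Definition 1, applied to the empirical feature distribution, and the entropy integral give $A_t\le K\sqrt{v\,\mathbb EB_t}$. Symmetrization and contraction give $\mathbb EB_t\le t\sigma^2+4A_t$. Solving these inequalities yields $A_t\le K(\sigma\sqrt{tv}+v)$.

Let $S_t=\sup_f\sum_{i\le t}(\mathcal E(f)-\ell_f(O_i))$. The same two tools give $\mathbb ES_t\le2A_t$. By Talagrand's inequality, with probability at least $1-e^{-x}$,
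$$S_t\le K\big(\sigma\sqrt{t(v+x)}+v+x\big).$$

Put $s=\sigma^2/r^2+1/r$ and $x=t/(K's)$, where $K'$ is a large absolute constant. For $t\ge K'vs$ we have $v\le x$, and the right side is at most $Ktr(\sqrt{2/K'}+2/K')\le tr/4$.

The event in the lemma implies $S_t>tr/4$. Its probabilities therefore sum to at most
$$K'vs+\sum_{t\ge1}e^{-t/(K's)}\le2K'vs.\qquad∎$$

## EC.3 Omitted Proofs in Section 4

*Proof of Lemma 3.* The two claims about excess costs follow from
$$e_\theta(x)=\int_0^x(G-\theta)^++\int_x^1(\theta-G)^+.$$
The two laws differ only in their endpoint masses. Each such mass is at least $\kappa/2$ and changes by $\theta'-\theta$. Bounding Kullback–Leibler divergence by chi-squared divergence gives the third claim.

Under the last hypothesis, the divergence between the laws of the two histories is at most $1/2$. By Pinsker's inequality, these laws overlap in mass at least $1/2$. Integrating $e_\theta+e_{\theta'}\ge\Lambda$ over the overlap shows that the two expected losses sum to at least $\Lambda/2$. ∎

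*Proof of Lemma 4.* Put $u=\chi/2$. Since $N(u)=\infty$, greedy selection gives rules $g_1,g_2,\dots$ in $\mathcal F$ at pairwise supremum distance greater than $u$. For $i<j$, choose $z_{ij}$ with $|g_i(z_{ij})-g_j(z_{ij})|>u$.

Assign to each tuple $i_1<\dots<i_5$ the vector
$$\big(g_{i_1}(z_{i_2i_4}),\dots,g_{i_5}(z_{i_2i_4})\big)\in[0,1]^5.$$
Apply the infinite Ramsey theorem to finer and finer finite partitions of the cube, and take a limit point of the selected cells. We obtain $(a_1,\dots,a_5)$ such that, for every $\eta>0$, some infinite index set has all its vectors within $\eta$ of this point in each coordinate. In particular, $|a_2-a_4|\ge u$.

Relabel that index set as $1,2,\dots$. For $i\ge2$ and $j\ge i+2$, the value $g_l(z_{ij})$ is within $\eta$ of $a_1,\dots,a_5$ in the respective cases $l<i$, $l=i$, $i<l<j$, $l=j$ and $l>j$.

If $|a_2-a_3|\ge u/2$, fix a large $j$ and vary $i$. Otherwise $|a_4-a_3|\ge u/2$, and we fix $i=2$, vary $j$ over a finite range, and reverse the order. In either case we obtain numbers $b_-,b_0,b_+$ with $|b_0-b_+|\ge u/2$ and the following property. For all $n$ and $\eta$, there are $n$ rules and $n$ features such that $f_l(z_i)$ is within $\eta$ of $b_-$, $b_0$ or $b_+$ according as $l<i$, $l=i$ or $l>i$.

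If $b_-=b_+$, this is already the required matrix, and its two values differ by at least $u/2$. If $b_-\ne b_+$, start from size $2n$ and keep the even-indexed rules and the odd-indexed features. This gives a triangular matrix with values $b_-$ and $b_+$, whose rows are distinct and whose columns are distinct.

It remains to bound $|b_--b_+|$ from below when the local dimension is at most $v$. Take the three-valued system with $n=\lfloor6^v\rfloor+1$, and put $s=|b_0-b_+|\sqrt{2/n}$. Suppose $|b_--b_+|<s/6$. For small $\eta$, each $f_l(z_i)$ is then within $s/6$ of $b_++(b_0-b_+)\mathbb I[i=l]$.

Under the uniform distribution on these features, all pairwise $L_2$ distances between the rules lie in $[2s/3,4s/3]$. Definition 1 forces $n\le6^v$, a contradiction. Since $n\le2\cdot6^v$, we conclude that
$$|b_--b_+|\ge s/6\ge6^{-v/2}\chi/24.\qquad∎$$
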